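# M-ary Signaling under Subjective Priors: Stable Equilibria Achieve Capacity under Logarithmic Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transmitter assigns signals of equal energy $nP$ to $M$ hypotheses and sends one of them through $n$-dimensional white Gaussian noise. He and the receiver share a cost function but may hold different priors. For $M=2$ the informative Nash equilibrium is essentially unique, but for large $M$ an equilibrium can be almost useless. We call an equilibrium stable if no small move of one signal lowers the receiver's optimal risk; only stable equilibria can attract best responses.

Under logarithmic cost, we prove that every stable equilibrium achieves the Shannon capacity $C$, at every signal-to-noise ratio. If $M\le e^{nR}$ and $R<C$, its error probability under the receiver's prior is at most $6e^{-\kappa(C-R)^2n}$, where $\kappa>0$ depends only on $P$. In particular, below capacity every local maximum of the mutual information is a good code. When the priors are within a constant factor of each other, gradient dynamics reach such a code from almost every starting point.

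Under error cost with $n>M$, every stable equilibrium satisfies Gallager's bound for orthogonal signals, for each hypothesis separately. Under error cost with fixed $P$ and a uniform receiver prior, stable equilibria are reliable at all rates below $\frac12\log\frac{1+2P}{1+P}$. They are reliable up to capacity provided that no hypothesis is recognized with only exponentially small probability.

## I. INTRODUCTION

A decentralized system may have no designer who can impose a code. The encoder and the decoder then adapt to each other, possibly under different probabilistic models, and the signals they settle on form an equilibrium of a game. Sarıtaş, Gezici and Yüksel [1], [2] solved this game for two hypotheses in Gaussian noise. When both players prefer correct decisions, the informative Nash equilibrium is essentially unique. It uses the signals of the team solution, whatever the subjective priors are.

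This paper asks how much of that conclusion survives with many hypotheses. Uniqueness is lost, and some equilibria convey almost nothing. We show that a purely local stability requirement restores the fundamental limit of the channel.

### A. Preliminaries

Consider the hypotheses
$$\mathcal H_i:\; Y=S_i+N,\qquad i=1,\dots,M,$$
where $N$ is standard Gaussian in $\mathbb R^n$, with density $\varphi$ and $n\ge2$. The transmitter chooses $\mathbf S=(S_1,\dots,S_M)$ with $\|S_i\|^2=E=nP$. Logarithms are natural, and $C=\frac12\log(1+P)$.

The transmitter and the receiver have positive priors $\pi^t$ and $\pi^r$. We write $\pi=\pi^r$, let $U\sim\pi$ be the true hypothesis, and put
$$f_i(y)=\pi_i\varphi(y-S_i),\qquad q=\sum_i f_i,\qquad w_i=f_i/q,\qquad G_{ij}=\langle S_i,S_j\rangle/E .$$

The players share one of two cost functions.

- **Logarithmic cost.** The receiver reports a distribution $\delta(y)$ on the hypotheses, at cost $-\log\delta_i(y)$ under $\mathcal H_i$. His Bayes rule is the posterior $w$.
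- **Error cost.** The receiver names a hypothesis, at cost $1$ if he is wrong. His Bayes rule is the maximum a posteriori (MAP) rule, with polyhedral regions $\Gamma_i=\{f_i=\max_jf_j\}$.

Subjective cost weights that depend only on the true hypothesis can be absorbed into the priors.

Let $L_i(s,\delta)$ be the expected cost under $\mathcal H_i$ when $s$ is sent. The Bayes risks are
$$r^j(\mathbf S,\delta)=\sum_i\pi_i^jL_i(S_i,\delta),\qquad j\in\{t,r\}.$$
A pair $(\mathbf S,\delta)$ is a **Nash equilibrium** if $\mathbf S$ minimizes $r^t(\cdot,\delta)$ and $\delta$ minimizes $r^r(\mathbf S,\cdot)$. The receiver's optimal risk $J(\mathbf S)=\min_\delta r^r(\mathbf S,\delta)$ equals $H(U|Y)$ under logarithmic cost and $1-\int\max_if_i$ under error cost.

We call $\mathbf S$ **stable** if each $S_i$ is a local minimizer of $J$ on the sphere, the other signals being fixed. Under either cost, $e_i$ denotes the error probability of the MAP rule given $\mathcal H_i$.

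### B. Related Literature

Strategic communication goes back to Crawford and Sobel [3]. For discrete noisy channels, Hernández and von Stengel [4] showed that receiver-optimal codes are Nash equilibria, using the potential argument that we repeat in Proposition II.1. Le Treust and Tomala [5] characterized approximate equilibria on long blocks. These results show that good equilibria exist, but they do not exclude bad ones. In finite noiseless signaling games, adaptation can indeed get stuck at an inefficient equilibrium [6].

In signal design, Balakrishnan [7] proved that the regular simplex is a local optimum for equal priors. Mulgund [8] recently proved that it is a global optimum, and Su, Yang, Xu and I [9] proved uniqueness. These theorems concern $n\ge M-1$ and do not bound the performance of other local optima. In practice, constellations are found by local search on the error probability [10] or on the logarithmic cost [11]. Random coding [12] shows that a code is good if no *arbitrary* replacement of a codeword improves it. We know of no earlier capacity theorem under infinitesimal optimality.

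Averaging second-order conditions over directions is the idea of Earnshaw's theorem. It has been used for logarithmic energy [13] and for low-rank semidefinite programs [14]. Lemma III.1 is an exponential-tail counterpart of a fact that follows from [15]: an input whose mutual information is below capacity has a smaller estimation error than the Gaussian input.

### C. Two Motivating Setups

*1) Subjective Priors:* The hypothesis is a string of $\ell$ independent letters from a finite alphabet. The transmitter believes that each letter has law $\beta^t$, and the receiver believes that it has law $\beta^r$. When does each of them expect a correct decision?

*2) Learning from Babbling:* The players start near the equilibrium in which all signals coincide. The receiver always uses his Bayes rule, and the transmitter lowers his own risk myopically:
$$\dot S_i=-\pi_i^t\,\operatorname{grad}L_i(\cdot,\delta)(S_i),\tag{1}$$
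with gradients taken on the sphere. Does a good code emerge?

### D. Contributions

1. Under logarithmic cost, every stable equilibrium achieves capacity, for every $P$ and every receiver prior (Theorem III.1).
2. Under the same cost and comparable priors, the dynamics (1) reach a reliable code from almost every start, with an explicit time bound (Theorem III.2).
3. Under error cost with $n>M$, every stable equilibrium satisfies Gallager's bound. For a uniform prior this is the optimal error exponent (Theorem IV.1).
4. Under error cost with fixed $P$ and a uniform receiver prior, we prove a zero–one law up to capacity, and reliability up to a smaller rate $R_1(P)$ (Theorem IV.2).

Section II treats the team objective $J$. Sections III and IV treat the two costs, and Section V concludes. Throughout, $K$ and $\kappa$ denote positive constants that may change from line to line. Unless stated otherwise, they and the $O(\cdot)$ terms depend only on $P$.

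## II. TEAM SETUP ANALYSIS

With identical priors, $J$ is the team objective, and every local team optimum is stable. The same function governs the game under any subjective prior.

**Proposition II.1.** *Under either cost and for every $\pi^t$:*

*(i) A stable $\mathbf S$ and its Bayes rule form a Nash equilibrium, even if deviations to lower energy are allowed.*

*(ii) Alternating best responses never increase $J$. Hence, if $\mathbf S$ is not stable, there are starting points arbitrarily close to $\mathbf S$ from which they stay bounded away from $\mathbf S$.*

*Proof.* (i) Let $\delta$ be the Bayes rule. The function $r^r(\cdot,\delta)$ dominates $J$, with equality at $\mathbf S$. So $S_i$ is a critical point of $L_i(\cdot,\delta)$ on the sphere.

Moving $y$ in the direction $S_i$ does not decrease any ratio $f_i/f_j$. The gradient of $L_i$ at $S_i$ is therefore a nonpositive multiple of $S_i$. Under logarithmic cost $L_i$ is convex, and under error cost $1-L_i$ is log-concave by Prékopa's theorem [16]. In both cases $S_i$ minimizes $L_i$ over the ball.

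(ii) A best response $\mathbf S'$ to $\delta$ minimizes each $L_i$ separately. Thus $J(\mathbf S')\le r^r(\mathbf S',\delta)\le r^r(\mathbf S,\delta)=J(\mathbf S)$. Now start from a nearby point with smaller $J$, and use the continuity of $J$. ∎

**Remark II.1.** Without stability nothing can be guaranteed. Take a uniform $\pi$ and space the signals equally on a great circle. By symmetry each signal is critical, so the proof of (i) gives a Nash equilibrium. Its probability of a correct MAP decision is at most $(1+\sqrt{2\pi E})/M$.

Under error cost, stable signals are distinct. Indeed, if $S_i=S_j$ and $\pi_i\le\pi_j$, deleting $i$ does not change $\max_k f_k$. Moving $S_i$ to any unused point gives it a region of positive measure and lowers $J$.

For $i\ne j$, define a measure $\nu_{ij}$ as follows.

- Under logarithmic cost, $d\nu_{ij}=(f_if_j/q)\,dy$.
- Under error cost, $\nu_{ij}$ is $f_i/\|S_i-S_j\|$ times surface measure on the common facet of $\Gamma_i$ and $\Gamma_j$, if there is one.

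Put
$$c_{ij}(y)=\|y\|^2\langle S_i,S_j\rangle-\langle y,S_i\rangle\langle y,S_j\rangle .$$
This is $\|y\|^2$ times the inner product of the components of $S_i$ and $S_j$ orthogonal to $y$.

**Lemma II.1.** *Let $\Omega$ be antisymmetric, and let $J(t)$ be the value of $J$ when $S_i$ is replaced by $e^{t\Omega}S_i$. Under error cost, assume that the signals are distinct. Then*
$$-J''(0)=\sum_{j\ne i}\int\langle\Omega y,S_i\rangle\langle\Omega y,S_j\rangle\,d\nu_{ij}.\tag{2}$$
*Summing over the rotations of the coordinate planes gives, for the spherical Laplacian $\Delta_i$ in the variable $S_i$,*
$$-E\,\Delta_iJ=\sum_{j\ne i}\int c_{ij}\,d\nu_{ij}.\tag{3}$$
*If $\mathbf S$ is stable, both expressions are nonpositive.*

*Proof.* Let $X=\langle\Omega y,\nabla\rangle$. This vector field is divergence-free, and $Xf_j=\langle\Omega y,S_j\rangle f_j$. The rotation changes $f_i(y)$ into $f_i(e^{-t\Omega}y)$, whose first two derivatives at $t=0$ are $-Xf_i$ and $X^2f_i$.

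Under logarithmic cost, $J$ is $\int q\log q$ plus a constant. Integration by parts gives
$$J''(0)=\int X^2f_i\,\log q+\int\frac{(Xf_i)^2}{q}=-\int\frac{Xf_i\;X(q-f_i)}{q},$$
which is (2).

Under error cost, $-J$ is $\int(f_i-\max_{j\ne i}f_j)_+$ plus a constant. No three signals are collinear, so the normals $S_j-S_i$ are pairwise nonparallel. On the $j$th facet, $\|\nabla(f_i-f_j)\|=f_i\|S_i-S_j\|$. Differentiating the integral over the moving polyhedron gives
$$-J'(0)=-\int_{\Gamma_i}Xf_i,\qquad -J''(0)=\int_{\Gamma_i}X^2f_i+\sum_{j\ne i}\int\langle\Omega y,S_i\rangle^2d\nu_{ij}.\tag{4}$$
By the divergence theorem,
$$\int_{\Gamma_i}X^2f_i=\sum_{j\ne i}\int\langle\Omega y,S_i\rangle\langle\Omega y,S_j-S_i\rangle\,d\nu_{ij},$$
and (2) follows. ∎

## III. NASH GAME ANALYSIS UNDER LOGARITHMIC COST

**Theorem III.1.** *For every $P>0$ there is $\kappa_1>0$ with the following property. Let $\mathbf S$ be stable under logarithmic cost, for any $n$, $M$ and $\pi$, and let $0\le R<C$. Then every set $\mathcal A$ of at most $e^{nR}$ hypotheses satisfies*
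$$\sum_{i\in\mathcal A}\pi_ie_i\le6\,e^{-\kappa_1(C-R)^2n}.$$

**Remark III.1.** For a uniform prior, every stable equilibrium has error probability at most $\epsilon$ as soon as $\log M\le nC-K\sqrt{n\log(6/\epsilon)}$. For $\epsilon<1/2$, even the best codes must back off from $nC$ by order $\sqrt n$ [17].

Let $\mu(i,j,dy)=(f_if_j/q)\,dy$, now including $i=j$. This is the law of $(U,U',Y)$ when $U'$ is drawn from the posterior given $Y$, independently of $U$. Both $(U,Y)$ and $(U',Y)$ follow the true channel law.

The next lemma holds for every signal set. It says that, below capacity, $c_{UU'}(Y)$ is positive on average over every event that is not exponentially rare.

**Lemma III.1.** *There are $\kappa_0,\kappa_1>0$, depending only on $P$, such that the following holds. Let $0\le R<C$ and $|\mathcal A|\le e^{nR}$. Let $g(i,j,y)\in[0,1]$ vanish for $i\notin\mathcal A$, and put $m=\int g\,d\mu$. Then*
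$$\int g\,c\,d\mu\le\kappa_0(C-R)\,n^2m\quad\Longrightarrow\quad m\le e^{1-\kappa_1(C-R)^2n}.$$

*Proof.* Put
$$\gamma=e^{-2R}-\frac1{1+P},\qquad\text{so that}\qquad \frac{2(C-R)}{1+P}\le\gamma\le1 .$$
Write $m=e^{-nd}$. It suffices to show $d+1/n\ge\kappa\gamma^2$, so we may assume $d\le1$. We work under the law $g\mu/m$, whose relative entropy with respect to $\mu$ is at most $nd$.

*Step 1: Second moments.* Under $\mu$, each of the variables
$$\|Y-S_U\|^2/n-1,\qquad\langle Y-S_U,S_U\rangle/n,$$
and their analogues for $U'$, has tails bounded by $2e^{-\kappa n\min(s,s^2)}$. Under $g\mu/m$ these bounds grow by at most the factor $e^{nd}$. Each variable therefore has $L^2$ norm $O(\eta)$, where $\eta=\sqrt{d+1/n}$.

Hence, up to errors $O(\eta)$ in $L^2$, we have $\|Y\|^2/n=1+P$ and $\langle Y,S_U\rangle/n=\langle Y,S_{U'}\rangle/n=P$. The hypothesis on $c$ gives
$$\frac1n\mathbb E\langle S_U,S_{U'}\rangle\le\frac{P^2}{1+P}+O(\eta+\kappa_0\gamma).$$
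Let $a=\frac{1+P}{1+2P}$. Then $P+\frac{P^2}{1+P}=P/a$ and $1+P-2aP=a$. Expanding the square,
$$\frac1n\mathbb E\|Y-a(S_U+S_{U'})\|^2\le a+O(\eta+\kappa_0\gamma).\tag{5}$$

*Step 2: Adding noise.* Let $Y_\tau=Y+\sqrt\tau N'$, with $N'$ an independent standard Gaussian vector. For a discrete variable $V$, put
$$D(V)=h(Y_\tau|V)-h(Y|V).$$
All these differential entropies are finite, since the densities are bounded and have finite second moments. The identity
$$I(U;U'|Y)=I(U;U')+h(Y|U)+h(Y|U')-h(Y|U,U')-h(Y)$$
also holds with $Y_\tau$ in place of $Y$.

Under $\mu$, the variables $U$ and $U'$ are conditionally independent given $Y$. By the chain rule for relative entropy, $I(U;U'|Y)\le nd$. Since $I(U;U'|Y_\tau)\ge0$, subtracting the two identities gives
$$D(U,U')+D(\emptyset)\le D(U)+D(U')+nd.\tag{6}$$

*Step 3: The right side of (6).* Let $A=\frac1n\mathbb E\|Y-S_U\|^2=1+O(\eta)$. The conditional law of $Y$ given $U$ has average relative entropy at most $nd$ with respect to $\mathcal N(S_U,I)$. That is,
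$$h(Y|U)\ge\tfrac n2\log2\pi+\tfrac n2A-nd .$$
The Gaussian law maximizes entropy for a given second moment, so
$$h(Y_\tau|U)\le\tfrac n2\log\big(2\pi e(A+\tau)\big)\le\tfrac n2\log2\pi+\tfrac n2(A+\tau).$$
Thus $D(U)\le n\tau/2+nd$, and likewise for $U'$.

*Step 4: The left side of (6).* The entropy power inequality [18] and Jensen's inequality give
$$h(Y|V)\le\tfrac n2\log(2\pi e/x)\quad\Longrightarrow\quad D(V)\ge\tfrac n2\log(1+\tau x).$$
For $V=(U,U')$, inequality (5) allows a value $x_1\le2$ with
$$x_1\ge2-\tfrac1{1+P}-O(\eta+\kappa_0\gamma).$$
For $V=\emptyset$, we have $h(Y)\le h(Y|U)+nR\le\frac n2\log(2\pi eA)+nR$. This allows a value $x_2\le1$ with
$$x_2\ge e^{-2R}-O(\eta).$$

Insert these bounds into (6) and use $\log(1+z)\ge z-z^2/2$. We obtain
$$\tau\big(\gamma-K\eta-K\kappa_0\gamma\big)-\tfrac52\tau^2\le6d .$$
Choose $\kappa_0$ so that $K\kappa_0\le1/4$. If $K\eta\ge\gamma/4$, we are done. Otherwise $\tau=\gamma/10$ gives $d\ge\gamma^2/240$. ∎

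*Proof of Theorem III.1.* Take $g=\mathbf 1\{i\in\mathcal A,\ j\ne i\}$. By (3) and stability, $\int gc\,d\mu\le0$. Lemma III.1 then gives $m\le e^{1-\kappa_1(C-R)^2n}$. When the MAP rule errs under $\mathcal H_i$, we have $1-w_i(Y)\ge1/2$. Hence $\sum_{i\in\mathcal A}\pi_ie_i\le2m$. ∎

Identity (3) holds at all signal sets, not only at equilibria. So the lemma shows that, below capacity, $H(U|Y)$ is strictly superharmonic wherever the code is unreliable. This controls the dynamics without any assumption that they converge.

**Theorem III.2.** *Assume logarithmic cost, $M\le e^{nR}$, $R<C$, and $\Lambda^{-1}\le\pi_i^t/\pi_i^r\le\Lambda$ for all $i$. Let*
$$3\Lambda^2e^{-\kappa_1(C-R)^2n}\le\theta\le\tfrac12,$$
*and let $T$ be the first time at which the flow (1) has $\sum_i\pi_ie_i\le\theta$. Then the initial signal sets with $T>t$ have normalized volume at most*
$$\exp\Big(-\frac{\kappa_0(C-R)\,n\,\theta\,t}{P\Lambda}\Big).$$
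*In particular, $T$ is finite for almost every start. At all later times $\sum_i\pi_ie_i\le h_b(\theta)+\theta nR$, where $h_b$ is the binary entropy function.*

*Proof.* Put $\omega_i=\pi_i^t/\pi_i^r$. The smooth functions $J$ and $r^r(\cdot,\delta)$ touch at the current signal set, so they have the same gradient there. Hence (1) reads $\dot S_i=-\omega_i\operatorname{grad}_iJ$, and $J$ is nonincreasing.

By (3), the divergence of this vector field is
$$\frac\Lambda E\int g\,c\,d\mu,\qquad\text{where } g=\frac{\omega_i}\Lambda\,\mathbf 1\{j\ne i\}.$$
Before time $T$ we have $\mu(U\ne U')>\theta$, because the MAP rule errs no more often than $U'$ does. So $m\ge\theta/\Lambda^2$. By Lemma III.1, the divergence is then at least $\kappa_0(C-R)n\theta/(P\Lambda)$.

By Liouville's formula, the flow expands the set $\{T>t\}$ at least at this exponential rate up to time $t$. The image has normalized volume at most $1$, which proves the first claim.

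At time $T$, Fano's inequality gives $J\le h_b(\theta)+\theta nR$, and $J$ cannot increase afterwards. Finally, the error probability is at most $J$, because $1-\max_iw_i\le-\sum_iw_i\log w_i$. ∎

### A. Motivating Examples

*1) Subjective Priors:* Let $\ell=n$, and let $\mathcal A$ consist of the $\beta^t$-typical strings. Then $|\mathcal A|=e^{n(H(\beta^t)+o(1))}$, and on $\mathcal A$ we have $\pi^t_i\le e^{n(D(\beta^t\|\beta^r)+o(1))}\pi^r_i$. The transmitter's error probability therefore vanishes at every stable equilibrium if
$$H(\beta^t)<C\qquad\text{and}\qquad D(\beta^t\|\beta^r)<\kappa_1\big(C-H(\beta^t)\big)^2 .$$
The receiver's error probability vanishes whenever $H(\beta^r)<C$. This is Shannon's condition for a centrally designed system.

*2) Learning from Babbling:* Take uniform priors, and measure time in units of $M$, so that each signal follows its own gradient at unit rate. Start from any signal set, for instance the babbling one. Move each signal independently and uniformly within a cap of angular radius $\alpha\le1$. The resulting law has density at most $(K/\alpha)^{nM}$. By Theorem III.2, with probability at least $1-e^{-nM}$, error probability $\theta$ is reached within time
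$$\frac{K\log(K/\alpha)}{(C-R)\,\theta}.$$
This time does not depend on $n$ or $M$. The statement concerns the exact flow; it says nothing about the cost of computing gradients.

## IV. NASH GAME ANALYSIS UNDER ERROR COST

We begin with unconstrained bandwidth, the setting of the simplex problem.

**Theorem IV.1.** *Let $n>M$, and let $\mathbf S$ be stable under error cost, for any $\pi$. Then for every $i$ and every $\rho\in[0,1]$,*
$$e_i\le\Big(\sum_{j\ne i}(\pi_j/\pi_i)^{1/(1+\rho)}\Big)^{\rho}\exp\Big(-\frac{\rho}{1+\rho}\,\frac E2\Big).$$

For a uniform prior this is Gallager's bound for orthogonal signals. Its exponent is the reliability function of the infinite-bandwidth channel at every rate below capacity [12, Sec. 8.2].

*Proof.* Choose a unit vector $v$ orthogonal to all the signals, and let
$$\Omega y=\big(\langle y,v\rangle S_i-\langle y,S_i\rangle v\big)/E.\tag{7}$$
Then $\langle\Omega y,S_j\rangle=\langle y,v\rangle G_{ij}$. Under each $\nu_{ij}$, after normalization, $\langle y,v\rangle$ is standard Gaussian. So (2) gives
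$$\sum_{j\ne i}G_{ij}\,\nu_{ij}(\mathbb R^n)\le0.\tag{8}$$

For $b\in\mathbb R^{M-1}$, let
$$p(b)=\Pr\big(\log(f_j/f_i)(Y)\le b_j\text{ for all }j\ne i\ \big|\ \mathcal H_i\big).$$
This function is log-concave by Prékopa's theorem. It satisfies $p(0)=1-e_i$ and $\partial_jp(0)=\nu_{ij}(\mathbb R^n)/\pi_i$.

Take $b_j=\eta\langle S_i,S_j\rangle$ with $\eta=1/(1+\rho)$. By (8) and log-concavity, $p(b)\le p(0)$. Hence $e_i\le\Pr(\max_jZ_j>0)$, where
$$Z_j=\log(\pi_j/\pi_i)+\langle N,S_j-S_i\rangle-E+(1-\eta)\langle S_i,S_j\rangle .$$

Let $z=\langle N,S_i\rangle$. Since $\rho(2\eta-1)=(1-\rho)(1-\eta)$, Hölder's inequality gives
$$e_i\le\mathbb E\Big(\sum_{j\ne i}e^{\eta Z_j}\Big)^\rho\le\Big(\sum_{j\ne i}\mathbb E\,e^{\eta Z_j+(2\eta-1)z}\Big)^{\rho}\Big(\mathbb E\,e^{-(1-\eta)z}\Big)^{1-\rho}.$$
The correlations $\langle S_i,S_j\rangle$ cancel in the first expectation, which equals
$$(\pi_j/\pi_i)^\eta\exp\Big(\tfrac E2\big(\eta^2+(1-\eta)^2\big)-\eta E\Big).$$
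The second expectation equals $e^{(1-\eta)^2E/2}$. The total exponent is $E\big(\rho\eta^2+(1-\eta)^2-2\rho\eta\big)/2=-\rho E/(2(1+\rho))$. ∎

We now fix $P$, so that $M$ may be exponentially larger than $n$. Let
$$R_1(P)=\tfrac12\log\frac{1+2P}{1+P}.$$
Then $0<R_1<C$, and $R_1/C\to1$ as $P\to0$.

**Theorem IV.2.** *Fix $P$ and $R<C$. There is $\kappa=\kappa(P,R)>0$ such that the following holds for all large $n$. Let $\pi$ be uniform, let $M\le e^{nR}$, and let $\mathbf S$ be stable under error cost.*

*(i) We have $\frac1M\sum_ie_i(1-e_i)\le e^{-\kappa n}$. In particular, if every hypothesis is recognized with probability at least $e^{-\kappa n/2}$, the average error probability is at most $e^{-\kappa n/2}$.*

*(ii) If $R<R_1(P)$, that condition holds automatically.*

In the proof, constants may also depend on $R$, and $\Pi_i$ is the projection onto $S_i^\perp$. Let $\tilde\nu_{ij}=(1-G_{ij})\nu_{ij}$. For $C^1$ functions $\psi$ of polynomial growth, the divergence theorem gives
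$$E\sum_{j\ne i}\int\psi\,d\tilde\nu_{ij}=-\int_{\Gamma_i}\langle S_i,\nabla(\psi f_i)\rangle .\tag{9}$$

*Proof of (i).* Regard $\nu$ and $\tilde\nu$ as measures on triples $(i,j,y)$, and put $\epsilon=\min\{\kappa_0(C-R)/2,\ P/16\}$.

- A triple is *far* if $c_{ij}(y)\le\epsilon n^2$.
- A triple is *regular* if $\|y\|^2\le4n(1+P)$ and $\|\Pi_iy\|^2\ge n/4$.

Choose a smooth $\chi_i$ with values in $[0,1]$ and $\|\nabla\chi_i\|\le1$. Let it vanish where these two inequalities fail, and equal $1$ where $\|y\|^2\le2n(1+P)$ and $\|\Pi_iy\|^2\ge n/2$. Under $\mathcal H_i$, the latter set has probability at least $1-e^{-\kappa n}$. Applying (9) to $\psi=(1-\chi_i)\|y\|^2$ gives
$$\int_{\text{irregular}}\|y\|^2\,d\tilde\nu\le e^{-\kappa n}.\tag{10}$$

Next, push each far regular triple into $\Gamma_i$ by $(y,s)\mapsto y+sS_i$, for $0\le s\le1/n$. Up to null sets this map is injective, jointly over all $i$ and $j$. Its Jacobian is $E(1-G_{ij})/\|S_i-S_j\|$, and it changes $f_i$ and $f_j$ by bounded factors and $c_{ij}$ by $O(n)$.

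Let $B$ be the image and $F=\max_kf_k$. At each point of $B$, some pair satisfies $f_i=F$, $f_j\ge\kappa F$ and $c_{ij}\le2\epsilon n^2$. The Cauchy–Schwarz inequality and Lemma III.1 give
$$\tilde\nu(\text{far, regular})\le K\int_BF\le K\Big(\int_B\frac{F^2}q\Big)^{1/2}\le K\mu(c\le2\epsilon n^2)^{1/2}\le e^{-\kappa n}.\tag{11}$$

The inequality $\langle a,b\rangle\ge(\|a\|^2-\|a-b\|^2)/2$, applied to the components of $S_i$ and $S_j$ orthogonal to $y$, gives
$$c_{ij}(y)\ge E\Big(\tfrac12\|\Pi_iy\|^2-(1-G_{ij})\|y\|^2\Big).$$
This has two consequences.

- Far regular triples have $1-G_{ij}\ge\kappa$. By (11), their $\nu$-measure is exponentially small.
- The negative part of $c$ is at most $E(1-G_{ij})\|y\|^2$, and it lives on far triples. By (10) and (11), its $\nu$-integral is exponentially small.

Stability gives $\int c\,d\nu\le0$. So the triples that are not far also have exponentially small $\nu$-measure. Altogether $\nu(\text{regular})\le e^{-\kappa n}$.

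Finally, apply the Gaussian inequality $\mathbb E|\psi-\mathbb E\psi|\le\sqrt{\pi/2}\,\mathbb E\|\nabla\psi\|$ [19] under $\mathcal H_i$ to the function $\chi_i\mathbf 1_{\Gamma_i}$, which has bounded variation. This yields
$$e_i(1-e_i)\le KM\sqrt E\sum_{j\ne i}\nu_{ij}(\text{regular})+e^{-\kappa n}.$$
Averaging over $i$ proves (i). ∎

*Proof of (ii).* Fix $i$, and write $S=S_i$, $\Pi=\Pi_i$, $G_j=G_{ij}$ and $p=1-e_i$. Let $Q$ be the law of $Y$ given $\mathcal H_i$ and $Y\in\Gamma_i$. Put
$$\zeta(y)=\langle y,S\rangle/E,\qquad u=\mathbb E_Q\zeta,\qquad A=\mathbb E_Q\|\Pi Y\|^2/(n-1).$$

*Step 1: Moments.* The Brascamp–Lieb inequality [16] gives $\operatorname{Var}_Q\zeta\le1/E$, and (9) with $\psi=1$ gives $u\ge1$. Since $\Gamma_i$ is a cone, the divergence theorem for the field $yf_i$ gives $\mathbb E_Q\langle Y,Y-S\rangle=n$. Therefore $u$ and $A$ are bounded, and
$$A+Pu(u-1)=1+O(1/n).\tag{12}$$

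*Step 2: A tangent inequality.* Choose a unit vector $v\perp S$ with $\mathbb E_Q\langle Y,v\rangle^2=A$. Use (4) with the matrix (7), for which $Xf_i=\langle y,v\rangle f_i$ and $X^2f_i=(\langle y,v\rangle^2-\zeta)f_i$. Stability gives $\mathbb E_Q\langle Y,v\rangle=0$ and
$$M\sum_{j\ne i}\int\langle y,v\rangle^2d\nu_{ij}\le p(u-A).$$

The functions
$$W_\pm(b)=\int\langle y,v\rangle_\pm^2\,\varphi(y-S)\,\mathbf 1\{\langle y,S_j-S\rangle\le b_j\text{ for all }j\ne i\}\,dy$$
are log-concave, and $W_+(0)+W_-(0)=pA$. Hence for one sign, say $+$, the numbers $a_j=\partial_j\log W_+(0)\ge0$ satisfy
$$\sum_ja_j\le\frac uA-1,\qquad W_+(b)\le pA\,\exp\Big(\sum_ja_jb_j\Big).\tag{13}$$

Under $Q$, the variable $\langle Y,v\rangle$ is centered and log-concave with variance $A$. So its density is at most $A^{-1/2}$, its fourth moment is $O(A^2)$, and its positive part has second moment at least $\kappa A$ [20]. By (9) with $\psi=\langle y,v\rangle_+^2$ and the Cauchy–Schwarz inequality,
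$$\sum_ja_j(1-G_j)=u-1+O(n^{-1/2}).\tag{14}$$

Put $\xi=u^2P/(A+u^2P)$. Since $u\ge1$, and $u\ge A$ by (13), we have $\xi\ge P/(1+P)$. From (12) and (13),
$$(1-\xi)\sum_ja_j\le\frac{u-A}{A+u^2P}=u-1+O(1/n).\tag{15}$$

*Step 3: Choosing $b$.* Because $R<R_1$, there are constants $x,\epsilon,\lambda\in(0,1)$ with
$$e^{2R}(1-x^2)<1,\qquad(1+\epsilon)x^2\le\frac{\lambda^2P}{1+2P}\le\frac{\lambda^2\xi}{1+\xi}.$$
Let $\mathcal T=\{\zeta\ge u-n^{-1/3},\ \|\Pi y\|^2\le(1+\epsilon)nA\}$. By the inequalities of Markov and Chebyshev, $Q(\mathcal T)\ge\kappa$. The density bound then gives $\mathbb E_Q[\langle Y,v\rangle^2\mathbf 1_{\mathcal T}]\ge\kappa A$.

Both $\mathcal T$ and $\varphi(y-S)$ are invariant under orthogonal maps fixing $S$. Therefore
$$\int_{\mathcal T}\langle y,v\rangle_+^2\varphi(y-S)\,dy\ge\kappa pA .$$
Remove from $\mathcal T$ the points with $\langle\Pi y,S_j\rangle>x\|\Pi y\|\|\Pi S_j\|$ for some $j$. By the spherical cap bound, this removes at most a fraction $2nM(1-x^2)^{(n-2)/2}=o(1)$ of the integral.

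For the remaining points, use $\sqrt{nAE}=Eu\sqrt{(1-\xi)/\xi}$ and $\sqrt{(1-\xi^2)(1-G_j^2)}\le1-\xi G_j$. They give
$$\langle y,S_j-S\rangle\le b_j:=Eu\lambda\,\frac{(1-\xi)+\xi(1-G_j)}{1+\xi}-E(u-n^{-1/3})(1-G_j).$$
Thus $W_+(b)\ge\kappa pA$. Combining this with (13)–(15),
$$-K\le\sum_ja_jb_j\le Eu\big[-(1-\lambda)(u-1)+O(n^{-1/3})\big].$$
Hence $u-1=O(n^{-1/3})$. By (12) and (13), $\sum_ja_j=O(n^{-1/3})$.

*Step 4: Conclusion.* Take every $b_j=Kn$, with $K$ so large that the constraints in $W_+$ hold whenever $\|y\|^2\le4n(1+P)$. Then $W_+(b)\ge1/4$ for large $n$, and (13) gives $p\ge e^{-O(n^{2/3})}$. ∎

### A. Motivating Examples

*1) Subjective Priors:* Let $n>M$ and $E=\ell E_0$. Since $\sum_j\pi_j^{1/(1+\rho)}\le M^{\rho/(1+\rho)}$, Theorem IV.1 gives
$$e_i\le\exp\Big(-\frac\rho{1+\rho}\Big(\frac E2-\log\frac1{\pi_i^r}-\rho\log M\Big)\Big).$$
This holds for each hypothesis, so it can be averaged under any belief. Taking $\rho$ small, the transmitter's error probability vanishes at every stable equilibrium whenever $H(\beta^t)+D(\beta^t\|\beta^r)<E_0/2$. The priors need not be close.

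*2) Learning from Babbling:* By Proposition II.1, any equilibrium that attracts alternating best responses is stable. It therefore satisfies Theorems IV.1 and IV.2 under their hypotheses. The babbling equilibrium is never stable under error cost, because its signals coincide.

## V. CONCLUSION

For equal-energy signaling in Gaussian noise with a common cost, the uniqueness found in the binary game has an $M$-ary counterpart. Under logarithmic cost, all stable equilibria achieve capacity, and gradient dynamics with comparable priors find a reliable code from almost every start. Under error cost, stable equilibria attain the optimal exponent when bandwidth is unconstrained and the receiver's prior is uniform.

For error cost at fixed $P$, our result is incomplete between $R_1(P)$ and $C$. In that range we have not excluded stable equilibria in which many hypotheses are almost never recognized. Theorem IV.2 shows that this is the only possible obstruction. We also leave open whether every stable equilibrium with $n>M$ is a global optimum.

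## REFERENCES

[1] S. Sarıtaş, S. Gezici, and S. Yüksel, "Binary signaling under subjective priors and costs as a game," in *Proc. IEEE CDC*, 2018.

[2] S. Sarıtaş, S. Gezici, and S. Yüksel, "Hypothesis testing under subjective priors and costs as a signaling game," *IEEE Trans. Signal Process.*, vol. 67, 2019; arXiv:1906.04577.

[3] V. P. Crawford and J. Sobel, "Strategic information transmission," *Econometrica*, vol. 50, 1982.

[4] P. Hernández and B. von Stengel, "Nash codes for noisy channels," *Oper. Res.*, vol. 62, 2014.

[5] M. Le Treust and T. Tomala, "Point-to-point strategic communication," arXiv:2010.12480, 2020.

[6] C. Pawlowitsch, "Why evolution does not always lead to an optimal signaling system," *Games Econ. Behav.*, vol. 63, 2008.

[7] A. V. Balakrishnan, "A contribution to the sphere-packing problem of communication theory," *J. Math. Anal. Appl.*, vol. 3, 1961.

[8] A. Mulgund, "Stochastic domination of Gaussian maxima: A resolution of the weak simplex conjecture," arXiv:2607.14087, 2026.

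[9] M. Su, K. Yang, H. Xu, and C.-L. I, "The equality cases of the weak simplex conjecture," arXiv:2608.19093, 2026.

[10] G. J. Foschini, R. D. Gitlin, and S. B. Weinstein, "Optimization of two-dimensional signal constellations in the presence of Gaussian noise," *IEEE Trans. Commun.*, vol. 22, 1974.

[11] T. O'Shea and J. Hoydis, "An introduction to deep learning for the physical layer," *IEEE Trans. Cogn. Commun. Netw.*, vol. 3, 2017.

[12] R. G. Gallager, *Information Theory and Reliable Communication*. Wiley, 1968.

[13] C. Beltrán, "Harmonic properties of the logarithmic potential and the computability of elliptic Fekete points," *Constr. Approx.*, vol. 37, 2013.

[14] S. Mei, T. Misiakiewicz, A. Montanari, and R. I. Oliveira, "Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality," in *Proc. COLT*, 2017.

[15] D. Guo, Y. Wu, S. Shamai, and S. Verdú, "Estimation in Gaussian noise: Properties of the minimum mean-square error," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

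[16] H. J. Brascamp and E. H. Lieb, "On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems," *J. Funct. Anal.*, vol. 22, 1976.

[17] Y. Polyanskiy, H. V. Poor, and S. Verdú, "Channel coding rate in the finite blocklength regime," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[18] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.

[19] G. Pisier, "Probabilistic methods in the geometry of Banach spaces," in *Probability and Analysis*, Lecture Notes in Math. 1206. Springer, 1986.

[20] L. Lovász and S. Vempala, "The geometry of logconcave functions and sampling algorithms," *Random Structures Algorithms*, vol. 30, 2007.
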